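# Pure Exploration of Generic Combinatorial Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**

In combinatorial pure exploration, a learner samples $n$ arms in order to find the best set in a family $\mathcal M$. On worst-case instances this costs $\Omega(n)$ times the instance-wise lower bound. We show that generic instances are polynomially easier, for every family $\mathcal M$ and unit-variance Gaussian rewards. If the mean vector is an isotropic centered Gaussian, then with any fixed probability below one the overhead is $\tilde O(\min\{n^{1/3},\,n/\log|\mathcal M|\})$, apart from $\tilde O(n)$ additional pulls. The exponent $1/3$ is optimal, and families with $2^{\Omega(n)}$ sets have only polylogarithmic overhead. Our main tool is an instance-wise bound that holds with high probability under any distribution of means with a Lipschitz log-density. It has two terms: the cost of beating a single closest rival, and a term that grows only linearly in the inverse gaps. The second term cannot be removed in general. Under such distributions, the width of $\mathcal M$ enters the sample complexity only additively. For fixed smoothness and confidence, the best perfect matching of a bipartite graph and the best path of an acyclic graph are identified exactly with $\tilde O(|V|^2)$ samples.

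## 1 Introduction

Chen et al. [1] introduced the problem of finding the best feasible set of arms from noisy samples of single arms. They proved a lower bound $\Omega(\mathbf H\log(1/\delta))$, where $\mathbf H$ is the sum of the inverse squared gaps, and an upper bound $\tilde O(\mathrm{width}(\mathcal M)^2\mathbf H)$. They suggested that the width may measure a hardness inherent in the combinatorial structure.

Later work found a sharper instance-wise lower bound, $\mathbf{Low}\cdot\log(1/\delta)$, and matched it up to a factor $\log|\mathcal M|$ and smaller logarithms [2]. This factor comes from a union bound over the feasible sets. It can be of order $n$, and some instances require it [2]. Those instances are carefully tuned, which leaves open whether the hardness belongs to the structure or to a thin set of mean vectors.

We answer this question with an algorithm that is correct on every instance and does not know how the means were drawn.

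- **Smooth instances (Theorem 1).** Suppose that the log-density of the means is $1/\sigma$-Lipschitz in each coordinate, with $\sigma\le1$. With high probability, the sample complexity is $\tilde O(\mathbf P+\mathbf B_\sigma)$. Here $\mathbf P\le\mathbf{Low}$ is the cost of the hardest single comparison, and $\mathbf B_\sigma$ grows only linearly in the inverse gaps.
- **Isotropic Gaussian instances (Theorem 2).** For most mean vectors, the overhead over $\mathbf{Low}+n$ is $\tilde O(\min\{n^{1/3},n/\log|\mathcal M|\})$. The largest families, which have the largest worst-case overhead, are thus solved instance-optimally up to logarithms.
- **Lower bounds (Theorems 3 and 4).** Some families require overhead $\Omega(n^{1/3})$ on Gaussian instances. Some smooth instances require $\Omega(\mathbf B_\sigma)$ samples although $\mathbf{Low}$ is much smaller.
- **Consequences (Theorems 5 and 6).** On smooth instances, $\tilde O(\mathbf P+n\,\mathrm{width}(\mathcal M)/\sigma^2)$ samples suffice. Perfect bipartite matchings and paths in acyclic graphs need only $\tilde O(|V|^2/\sigma^2)$, with constant probability.

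### 1.1 Related Work

The closest work is that of Katz-Samuels et al. [3]. Their algorithm Peace replaces the union bound by an optimized Gaussian width. Our algorithm is a simplified form of Peace, and we claim no novelty for it. Their general comparison between this width and $\mathbf{Low}$ still loses a factor $\min\{n,\log|\mathcal M|\}$. Our contribution is to bound the width on generic instances.

Gaps normalized by the size of a symmetric difference appear in Theorem 6 of [1] and in Cao and Krishnamurthy [4]. Random means have been studied for finding a single best arm with a known prior, where correctness is required only on average [5, 6].

Our model follows smoothed analysis [7]. The isolation lemma [8, 9] shows that random weights make gaps unlikely to be tiny, and Friedlander [10] studies the stability radius of perturbed 0/1 problems. Lemmas 7 and 9 are of these kinds and are included for completeness. The new step is to control independent noise on all arms at once, with noise levels that depend on the instance.

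**Notations.** For a vector $\boldsymbol u$ and a set $S$, let $u(S)=\sum_{e\in S}u_e$. We write $\boldsymbol\chi_S$ for the incidence vector of $S$, $\triangle$ for symmetric difference and $\circ$ for the coordinatewise product. The vector $\boldsymbol g$ is standard Gaussian. The letters $C,c$ denote positive absolute constants. Given a failure probability $\eta$, put $L=\ln(2n/\eta)$. The notation $\tilde O$ hides powers of $L$ and of $\ln(2/\sigma)$ or $\ln(2/s)$, where $\sigma$ or $s$ is the scale of the distribution of means.

## 2 Pure Exploration of Generic Combinatorial Bandits

**Problem formulation.** There are $n\ge2$ arms, and a pull of arm $e$ returns an independent sample from $\mathcal N(w_e,1)$. The family $\mathcal M\subseteq2^{[n]}$ is known. We assume that each arm lies in some but not all feasible sets, since other arms can be discarded.

An algorithm is *$\delta$-correct* if, for every $\boldsymbol w$ with a unique optimum $M_*=\arg\max_{M\in\mathcal M}w(M)$, it stops and returns $M_*$ with probability at least $1-\delta$. Its number of pulls is $T$. We call each $M\ne M_*$ a *rival* and define

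$$\mathrm{gap}(M)=w(M_*)-w(M),\qquad \Delta_e=\min_{M:\,e\in M\triangle M_*}\mathrm{gap}(M),\qquad \Delta_{\min}=\min_e\Delta_e .$$

**Benchmark.** Define

$$\mathbf{Low}=\min\Big\{\sum_e\tau_e:\ \boldsymbol\tau>0,\ \sum_{e\in M\triangle M_*}\frac1{\tau_e}\le\mathrm{gap}(M)^2\text{ for all rivals }M\Big\}. \tag{1}$$

For $\delta<0.1$, every $\delta$-correct algorithm has $\mathbb E[T]=\Omega(\mathbf{Low}\ln(1/\delta))$ on every instance [2]. It also has $\mathbb E[T]=\Omega(n)$. Indeed, changing any one mean can change the optimum, so each arm is pulled with probability at least $1-2\delta$.

**Smooth distributions.** A distribution on $\mathbb R^n$ is *$\sigma$-smooth* if it has a positive density $p$ with

$$|\ln p(\boldsymbol w)-\ln p(\boldsymbol w')|\le\|\boldsymbol w-\boldsymbol w'\|_1/\sigma .$$

The coordinates may be dependent. One example is an arbitrary, possibly random, vector plus independent Laplace noise of scale $\sigma$. By Lemma 10, our upper bounds for smooth distributions also hold for $\mathcal N(\boldsymbol w_0,s^2I)$, with any center $\boldsymbol w_0$ and $\sigma=s/\sqrt{2\ln 2n}$.

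## 3 Algorithm, Tolerance Boxes and Main Results

**Algorithm.** The algorithm runs in phases of increasing accuracy. After each phase it chooses noise levels $r_e$ that are as cheap as possible while keeping the noise small relative to the empirical gaps. Let

$$\epsilon_k=2^{-k}n,\qquad \delta_k=\frac{\delta}{2(k+1)^2},\qquad \kappa_k=24\Big(1+\sqrt{\pi\ln(1/\delta_k)}\Big).$$

---

**Algorithm 1** (after Peace [3])

**Require:** confidence parameter $\delta$. **Initialize:** $r_e\leftarrow1$ for all $e$.

**for** $k=0,1,\ldots$ **do**

1. Pull each arm $e$ exactly $\lceil\kappa_k^2/r_e^2\rceil$ times. Let $\bar{\boldsymbol w}_k$ be the means of these samples.
2. Let $M_k\in\arg\max_M\bar w_k(M)$ and $\mathrm{gap}_k(M)=\bar w_k(M_k)-\bar w_k(M)$.
3. If $\mathrm{gap}_k(M)>\epsilon_k/2$ for all $M\neq M_k$, **return** $M_k$.
4. Define $\|\boldsymbol u\|_{(k)}=\max_M|u(M)-u(M_k)|/(\epsilon_k+\mathrm{gap}_k(M))$.
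5. Choose $\boldsymbol r>0$ that minimizes $\sum_er_e^{-2}$ within a factor 2, subject to $\mathbb E\|\boldsymbol r\circ\boldsymbol g\|_{(k)}\le1$.

---

Our theorems count samples only. For implementations of this type of algorithm with a maximization oracle, see [3].

### 3.1 Analysis

**Closest rival.** Define

$$\rho=\min_{M\ne M_*}\frac{\mathrm{gap}(M)}{|M\triangle M_*|},\qquad \mathbf P=\rho^{-2}.$$

By Cauchy–Schwarz, $\mathbf P$ is the largest cost forced by a single constraint of Eq. (1). Hence $\mathbf P\le\mathbf{Low}$.

**Tolerance boxes.** A *box* is a vector $\boldsymbol b\in(0,\sigma]^n$ with $b(M\triangle M_*)\le\mathrm{gap}(M)$ for all rivals. Thus $M_*$ stays optimal when every mean $w_e$ moves by at most $b_e$. Define

$$\mathbf B_\sigma=\frac1\sigma\min_{\text{boxes }\boldsymbol b}\sum_e\frac1{b_e}.$$

The constant box $b_e=\min\{\rho,\sigma\}$ gives

$$\mathbf B_\sigma\le n/\sigma^2+n\sqrt{\mathbf P}/\sigma . \tag{2}$$

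**Main results.** In every upper bound below, a statement about $T$ holds with probability at least $1-\delta$ over the rewards, given $\boldsymbol w$.

**Theorem 1.** *Algorithm 1 is $\delta$-correct for every $\mathcal M$. Let $\eta\in(0,1)$ and $\sigma\le1$, and draw $\boldsymbol w$ from a $\sigma$-smooth distribution. With probability at least $1-\eta$ over $\boldsymbol w$,*

$$T\le\tilde O\big((\mathbf P+\mathbf B_\sigma)\ln(2/\delta)\big).$$

**Theorem 2.** *Fix any $\mathcal M$, any $\eta\in(0,1)$ and any $s\le1$, and draw $\boldsymbol w\sim\mathcal N(0,s^2I)$. With probability at least $1-\eta$ over $\boldsymbol w$, Algorithm 1 satisfies*

$$T\le\tilde O\left(\Big(\min\Big\{\frac{n^{1/3}}{\eta},\frac{n}{\ln|\mathcal M|}\Big\}\mathbf{Low}+n\Big)\ln(2/\delta)\right).$$

**Remarks.** Estimating each mean to accuracy $b_e$ costs about $\sum_eb_e^{-2}$ samples. Theorem 1 replaces this by $\sum_e(\sigma b_e)^{-1}$, at the price of one pairwise comparison. If $|\mathcal M|\ge2^{cn}$, Theorem 2 gives instance optimality up to logarithms outside a set of instances of measure $n^{-100}$.

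To prove Theorem 1, we run a martingale inside the cone of mean vectors with optimum $M_*$. It moves one arm at a time, by less than that arm's current gap, so it never crosses any of the exponentially many constraints. A step of length $r$ costs $r^{-2}$. We show that a cheap walk yields a cheap fixed allocation (Lemma 4). The optimal cost is convex and satisfies a Bellman inequality. Integrating this inequality against a smooth density bounds all moments of the cost (Lemma 5).

## 4 Lower Bounds

The exponent $1/3$ in Theorem 2 is optimal, even for algorithms that know the distribution of $\boldsymbol w$.

**Theorem 3.** *For infinitely many $n$ there is a family $\mathcal M$ with the following property. Let $s>0$ and $\boldsymbol w\sim\mathcal N(0,s^2I)$. For any $\delta$-correct algorithm with $\delta\le1/20$, with probability at least $1/2$ over $\boldsymbol w$ and the run,*

$$\mathbf{Low}\le Cn^{2/3}/s^2\qquad\text{and}\qquad T\ge cn/s^2 .$$

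*For $s\le n^{-1/6}$ this gives $T=\Omega(n^{1/3}(\mathbf{Low}+n))$.*

The second term of Theorem 1 is also needed, at every possible ratio to $\mathbf{Low}$.

**Theorem 4.** *Let $n=dk$ for integers $d\ge32$ and $k\ge1$, and let $\sigma>0$. There are a family $\mathcal M$ and a $\sigma$-smooth distribution with the following property. For any $\delta$-correct algorithm with $\delta\le0.1$, with probability at least $1/2$ over $\boldsymbol w$ and the run,*

$$T\ge c\,\mathbf B_\sigma\qquad\text{and}\qquad T\ge c\,d\cdot\mathbf{Low}.$$

Both theorems concern particular families. We do not claim that $\mathbf B_\sigma$ is a lower bound for every family.

## 5 Extensions

Any explicit box turns Theorem 1 into an explicit bound. We give two constructions.

### 5.1 Width as an Additive Term

We use one consequence of the definition of width in [1]. For distinct $M,M'\in\mathcal M$, there is a nonempty $D\subseteq M\triangle M'$ with $|D|\le\mathrm{width}(\mathcal M)$ such that $M\triangle D$ and $M'\triangle D$ are both feasible.

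**Theorem 5.** *In the setting of Theorem 1, with probability at least $1-\eta$ over $\boldsymbol w$,*

$$T\le\tilde O\big((\mathbf P+n\,\mathrm{width}(\mathcal M)/\sigma^2)\ln(2/\delta)\big).$$

In [1] the squared width multiplies every inverse squared gap. Here the width appears only in a term that does not depend on the gaps.

### 5.2 Paths and Matchings

**Theorem 6.** *In the setting of Theorem 1, suppose that the convex hull of $\{\boldsymbol\chi_M:M\in\mathcal M\}$ is $\{\boldsymbol x\ge0:A\boldsymbol x=\boldsymbol v\}$, where $A$ has $m$ rows. With probability at least $1-\eta$ over $\boldsymbol w$,*

$$T\le\tilde O\Big(\frac{n+m^2/\eta^2}{\sigma^2}\ln(2/\delta)\Big).$$

Perfect matchings of a bipartite graph and source-to-sink paths of an acyclic graph have $m=|V|$. For simple graphs and fixed $\eta,\delta$, the bound is $\tilde O(|V|^2/\sigma^2)$. On a dense graph with constant $\sigma$, polylogarithmically many samples per edge on average therefore identify the exact optimum.

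This is tight for every regular bipartite graph of degree at least three with $\boldsymbol w\sim\mathcal N(0,I)$. Such a graph has a spanning cubic subgraph, and hence at least $(4/3)^{|V|/2}$ perfect matchings [11]. Lemmas 7 and 11 then give $\mathbf{Low}\ge\mathbf P=\tilde\Omega(|V|^2)$ with high probability. On the same instances, $\mathbf{Low}\ln|\mathcal M|=\tilde\Omega(|V|^3)$.

## A Proof of Main Results

**Notations.** Following [3], define

$$\|\boldsymbol u\|_*=\max_{M\ne M_*}\frac{|u(M)-u(M_*)|}{\mathrm{gap}(M)},\qquad \Gamma=\inf_{\boldsymbol r>0}\Big(\sum_er_e^{-2}\Big)\big(\mathbb E\|\boldsymbol r\circ\boldsymbol g\|_*\big)^2 .$$

Fix $M_*$ and let $\mathcal F=\{M\triangle M_*:M\ne M_*\}$. Put $z_e=w_e$ for $e\in M_*$ and $z_e=-w_e$ otherwise, so that $\mathrm{gap}(M)=z(M\triangle M_*)$. The instances with unique optimum $M_*$ form the open convex cone

$$\mathcal K=\{\boldsymbol z:z(F)>0\text{ for all }F\in\mathcal F\}.$$

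Write $\boldsymbol z\preceq\boldsymbol z'$ if $z(F)\le z'(F)$ for all $F\in\mathcal F$. If a line in direction $e$ meets $\mathcal K$, it does so in a half-line, which we parametrize by $x=\Delta_e\in(0,\infty)$.

The cones partition $\mathbb R^n$ up to a null set. The functions below are defined on each cone separately, and expectations over $\boldsymbol w$ sum over all cones.

### A.1 Preparatory Lemmas

Consider the following walk in $\mathcal K$. Each step has $n+1$ equally likely outcomes: the walk stops, or it draws one of the $n$ arms. If arm $e$ is drawn at position $\boldsymbol z$, a controller chooses $r\in(0,\Delta_e(\boldsymbol z))$ and pays $r^{-2}$. The walk then moves to $\boldsymbol z\pm r\boldsymbol\chi_e\in\mathcal K$ with a fair sign.

The infimum $U_k$ of the expected cost over at most $k$ steps satisfies $U_0=0$ and

$$U_{k+1}(\boldsymbol z)=\frac1{n+1}\sum_e\inf_{0<r<\Delta_e(\boldsymbol z)}\Big\{\frac1{r^2}+\frac{U_k(\boldsymbol z+r\boldsymbol\chi_e)+U_k(\boldsymbol z-r\boldsymbol\chi_e)}2\Big\}. \tag{3}$$

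These functions increase with $k$. Let $U=\lim_kU_k$, and define

$$c_e(\boldsymbol z)=\inf_{0<r<\Delta_e(\boldsymbol z)}\Big\{\frac1{r^2}+\frac{U(\boldsymbol z+r\boldsymbol\chi_e)+U(\boldsymbol z-r\boldsymbol\chi_e)}2-U(\boldsymbol z)\Big\}.$$

**Lemma 1.** *The function $U$ is convex, homogeneous of degree $-2$, and nonincreasing for $\preceq$. Moreover, $0<U\le16n/\rho^2$ and $U\le\sum_ec_e$.*

*Proof.* The first three properties pass from $U_k$ to $U_{k+1}$, and then to the limit. For convexity, note that $\Delta_e$ is concave. Each infimum in Eq. (3) is therefore a partial minimization of a jointly convex function over a convex set. Also, $U\ge U_1>0$.

Fix $\boldsymbol z_0$ in the closure of $\mathcal K$. We claim that $U_k(\boldsymbol z_0+\boldsymbol y)\le16S$ for all $\boldsymbol y>0$, where $S=\sum_ey_e^{-2}$. Choose $r=y_e/3$ in Eq. (3). The average of $(y_e\pm r)^{-2}$ is $\frac{45}{32}y_e^{-2}$, so by induction

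$$U_{k+1}(\boldsymbol z_0+\boldsymbol y)\le\frac{16nS+9S+6.5S}{n+1}\le16S .$$

Taking $\boldsymbol z_0=\boldsymbol z-\rho\mathbf 1$ gives $U\le16n/\rho^2$.

Finally, bound $U_k$ by $U$ on the right of Eq. (3) and let $k\to\infty$. This gives $(n+1)U\le nU+\sum_ec_e$. □

We compare $U$ with the function

$$\Lambda=\min_{\text{boxes }\boldsymbol b}\sum_e\frac1{a_eb_e},\qquad\text{where }a_e=\min\{\Delta_e,\sigma\}.$$

Being convex, $U$ is differentiable almost everywhere. Put $q_e=-\partial_eU\ge0$.

**Lemma 2.** *The following hold.*

*(a) $\Lambda\ge\sum_ea_e^{-2}$ and $\Lambda\ge\rho^{-2}$.*

*(b) $\sum_e\sqrt{q_e/a_e}\le\sqrt{2U\Lambda}$ almost everywhere.*

*(c) If $\boldsymbol z\preceq\boldsymbol z'\preceq\lambda\boldsymbol z$, then $V(\boldsymbol z')\le V(\boldsymbol z)\le\lambda^2V(\boldsymbol z')$ for $V\in\{U,\Lambda\}$.*

*Proof.* (a) Every box has $b_e\le a_e$, which gives the first bound. Let $F$ attain $\rho$. Then $a_e\le z(F)$ on $F$ and $\sum_{e\in F}1/b_e\ge|F|^2/z(F)$, which gives the second.

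(b) For a box $\boldsymbol b$ and $t\in(0,1)$, we have $\boldsymbol z-t\boldsymbol b\succeq(1-t)\boldsymbol z$. Hence $U(\boldsymbol z-t\boldsymbol b)\le(1-t)^{-2}U(\boldsymbol z)$. Letting $t\to0$ gives $\sum_eb_eq_e\le2U$. Now apply Cauchy–Schwarz with the box that attains $\Lambda$.

(c) For $U$, use Lemma 1. For $\Lambda$, note that a box at $\boldsymbol z$ is a box at $\boldsymbol z'$, and that a box at $\boldsymbol z'$ divided by $\lambda$ is a box at $\boldsymbol z$. Also, $a_e(\boldsymbol z)\le a_e(\boldsymbol z')\le\lambda a_e(\boldsymbol z)$. □

### A.2 Confidence Intervals

The next lemma is the guarantee of [3], adapted to Algorithm 1.

**Lemma 3.** *Let $J=2+\max\{0,\log_2(n/\Delta_{\min})\}$. On every instance with a unique optimum, with probability at least $1-\delta$, Algorithm 1 returns $M_*$ and $T\le C(\Gamma+n)J\ln(J/\delta)$.*

*Proof.* Put $\|\boldsymbol u\|_{(-1)}=\|\boldsymbol u\|_1/n$ and $\boldsymbol u_k=\bar{\boldsymbol w}_k-\boldsymbol w$. By Lemma 8, with probability at least $1-\sum_k\delta_k\ge1-\delta$, every executed phase has $\|\boldsymbol u_k\|_{(k-1)}\le1/24$. Assume this event. We show by induction that

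$$|u_k(M)-u_k(M_*)|\le(\epsilon_k+\mathrm{gap}(M))/4\quad\text{for all }M. \tag{4}$$

The case $k=0$ is immediate. Given Eq. (4), the optimality of $M_k$ for $\bar{\boldsymbol w}_k$ implies $\mathrm{gap}(M_k)\le\epsilon_k/3$ and $0\le\bar w_k(M_k)-\bar w_k(M_*)\le\epsilon_k/4$. Consequently,

$$\tfrac34(\epsilon_k+\mathrm{gap}(M))\le\epsilon_k+\mathrm{gap}_k(M)\le\tfrac32(\epsilon_k+\mathrm{gap}(M)). \tag{5}$$

Comparing both $M$ and $M_*$ with $M_k$, we get

$$|u_{k+1}(M)-u_{k+1}(M_*)|\le(2\epsilon_k+\mathrm{gap}(M))/16 .$$

This implies Eq. (4) for $k+1$.

By Eq. (5), $\mathrm{gap}_k(M_*)\le\epsilon_k/2$, so only $M_*$ can be returned. Once $\epsilon_k<\Delta_{\min}$, we have $M_k=M_*$ and the stopping test succeeds. Hence there are at most $J$ phases.

Eq. (5) and $\mathrm{gap}(M_k)\le\epsilon_k/3$ also give $\|\cdot\|_{(k)}\le\frac43\|\cdot\|_*$. Step 5 therefore finds $\boldsymbol r$ with $\sum_er_e^{-2}\le4\Gamma$. Summing over the phases proves the bound. □

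### A.3 Main Lemmas

**Lemma 4** (From a walk to an allocation)**.** *For every $\boldsymbol z\in\mathcal K$, we have $\Gamma\le CU\ln^3(2n)$.*

*Proof.* With an unlimited horizon, a given arm is drawn before the walk stops with probability $1/2$. Fix a finite horizon for which this probability is at least $2/5$. Fix a deterministic strategy from $\boldsymbol z$, with this horizon, whose expected cost is at most $2U(\boldsymbol z)$.

Let $\mu_e$ be the expected cost paid on arm $e$, and put $r_e=(5\mu_e)^{-1/2}$. Then $\sum_er_e^{-2}\le10U$. By Markov's inequality, a run moves arm $e$ by a step of length at least $r_e$ with probability at least $2/5-1/5=1/5$.

Perform independent runs, each starting at $\boldsymbol z$. Call a step the *marking step* of $e$ if it is the first step, over all runs, that moves $e$ by at least $r_e$. Let $N$ be the number of runs needed to mark all arms, and let $\boldsymbol X_1,\ldots,\boldsymbol X_N\in\mathcal K$ be their endpoints. Since $\Pr[N>j]\le n(4/5)^j$, we have $\mathbb E[N]\le C\ln(2n)$.

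We couple the runs with a uniform vector $\boldsymbol\xi\in\{-1,1\}^n$. If the marking step of $e$ has length $r$, give it the sign $\xi_e$ with probability $(1+r_e/r)/2$, and the sign $-\xi_e$ otherwise. All other steps get fresh fair signs. Whether a step is marking is known before its sign is drawn, and $\xi_e$ is not used earlier. Every sign is therefore fair given the past, so the runs have their original law.

Now condition on $\boldsymbol\xi$ as well as the past. The marking step of $e$ has mean $r_e\xi_e\boldsymbol\chi_e$, and every other step has mean zero. Step lengths are bounded and the number of steps is integrable, so

$$\mathbb E\Big[\sum_{j=1}^N(\boldsymbol X_j-\boldsymbol z)\ \Big|\ \boldsymbol\xi\Big]=\boldsymbol r\circ\boldsymbol\xi .$$

Since $X_j(F)>0$, we obtain

$$-(\boldsymbol r\circ\boldsymbol\xi)(F)\le\mathbb E[N\mid\boldsymbol\xi]\,z(F)\qquad\text{for all }F\in\mathcal F\text{ simultaneously}.$$

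The symmetry of $\boldsymbol\xi$ gives $\mathbb E\|\boldsymbol r\circ\boldsymbol\xi\|_*\le2\mathbb E[N]$. Conditioning on the magnitudes $|g_e|$ and using Lemma 8, we conclude that

$$\mathbb E\|\boldsymbol r\circ\boldsymbol g\|_*\le\mathbb E\big[\max_e|g_e|\big]\cdot2\mathbb E[N]\le C\ln^{3/2}(2n).\qquad\square$$

**Lemma 5** (Generic walks are cheap)**.** *Under a $\sigma$-smooth distribution, $U\le CL^2\Lambda$ with probability at least $1-\eta$.*

*Proof.* Let $Y=\sqrt{1+U/\Lambda}$. By Lemmas 1 and 2, $Y^2\le1+16n$, so all moments of $Y$ are finite. Fix an integer $k\ge2$, and put $\theta=1/k$ and $\omega=p\,Y^{k-2}/\Lambda$.

*Step 1: a partition of one line.* Fix a half-line in direction $e$, parametrized by $x=\Delta_e$. Let $h(x)=\theta\min\{x,\sigma\}=\theta a_e$. Partition $(0,\infty)$ into intervals $I_j=[x_j,x_{j+1})$, $j\in\mathbb Z$, with $x_{j+1}=x_j+h(x_j)$. Their lengths satisfy $h_j\le h_{j+1}\le(1+\theta)h_j$.

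Take $x<x'$ within three consecutive intervals, with corresponding points $\boldsymbol z,\boldsymbol z'$. Then $x'-x\le3\theta\sigma$ and $x'/x\le(1+\theta)^3$. Since $z(F)\ge x$ whenever $e\in F$, we have $\boldsymbol z\preceq\boldsymbol z'\preceq(x'/x)\boldsymbol z$.

By Lemma 2(c), each of $\Lambda$ and $Y^2$ changes by a factor of at most $(1+\theta)^6$ between the two points. The density changes by a factor of at most $\exp(3\theta)$. As $\theta=1/k$, the weight $\omega$ changes by at most an absolute constant factor.

*Step 2: averaging the second difference.* Let $u(x)$ be the restriction of $U$ to the line, and let $q(x)$ be minus its right derivative. Both are nonnegative and nonincreasing. Put $Q=q(x_{j-1})$. For $0<r\le h_{j-1}$,

$$\int_{I_j}\big(u(x+r)+u(x-r)-2u(x)\big)\,dx\le\int_{x_j-r}^{x_j}u-\int_{x_j}^{x_j+r}u\le r^2Q .$$

The first inequality drops the boundary term at $x_{j+1}$, which is nonpositive because $u$ is nonincreasing. Choose $r=\min\{h_{j-1},(h_j/Q)^{1/4}\}$ in the definition of $c_e$. Then

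$$\int_{I_j}c_e\le\frac{h_j}{r^2}+\frac{r^2Q}2\le\frac{h_j}{h_{j-1}^2}+\frac32\sqrt{h_jQ}\le C\int_{I_{j-2}}\Big(\frac1{h^2}+\sqrt{\frac qh}\Big).$$

The last step uses $q\ge Q$ on $I_{j-2}$.

*Step 3: closing the inequality.* By Step 1, we may insert the weight $\omega$ on both sides at the cost of a constant. Sum over $j$, integrate over the other coordinates, and sum over all arms and cones. Lemmas 1 and 2 give

$$\begin{aligned}
\mathbb E[Y^k]-\mathbb E[Y^{k-2}]&=\int U\omega\le\sum_e\int c_e\,\omega\\
&\le C\int\Big(k^2\sum_ea_e^{-2}+\sqrt k\sum_e\sqrt{q_e/a_e}\Big)\omega\\
&\le Ck^2\,\mathbb E[Y^{k-2}]+C\sqrt{2k}\;\mathbb E[Y^{k-1}].
\end{aligned}$$

Let $y=(\mathbb E[Y^k])^{1/k}$. Hölder's inequality gives $y^2\le C(k^2+\sqrt k\,y)$, so $y\le Ck$. Markov's inequality with $k=2+\lceil\ln(1/\eta)\rceil$ finishes the proof. □

The last main lemma reverses the isolation lemma: many arms with small gaps force one very close rival. Let

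$$G=\sum_{e:\,\Delta_e\le\sigma}\frac1{\Delta_e}.$$

**Lemma 6.** *Under a $\sigma$-smooth distribution, $G\le CL^2/\rho$ with probability at least $1-\eta$.*

*Proof.* Put $t_0=\sigma\eta/(12n^2)$. By Lemma 9, $G\le1/t_0$ with probability at least $1-\eta/2$. Fix $y\in[1/\sigma,1/t_0]$ and define

$$\mathcal A=\{G\ge y\},\qquad \lambda=\frac{y}{3\ln(\sigma/t_0)},\qquad \phi(t)=\max\{0,\exp(\lambda(t-t_0)/2)-1\}.$$

Consider a half-line in direction $e$. Along it, $G$ is nonincreasing, so $\mathcal A$ meets it in an initial segment. Also, $\rho$ is nondecreasing and $\rho\le x$. For $x\le\sigma$, smoothness therefore gives

$$p(x)\,\phi(\rho(x))\,\mathbf 1_{\mathcal A}(x)\le3\int_0^\infty p\,\phi'(\rho)\,\partial_e\rho\,\mathbf 1_{\mathcal A}\,dx' .$$

The left side vanishes for $x\le t_0$. Integrate it against $dx/x$ over $(0,\sigma]$, then over the other coordinates, and sum over arms and cones. Since $\rho=\min_Fz(F)/|F|$, we have $\sum_e\partial_e\rho=1$ almost everywhere. Hence

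$$\mathbb E[G\phi(\rho)\mathbf 1_{\mathcal A}]\le3\ln(\sigma/t_0)\,\mathbb E[\phi'(\rho)\mathbf 1_{\mathcal A}].$$

On $\mathcal A$ we have $G\ge y$ and $\rho\le\sigma$, so $\phi(\rho)$ is bounded there. Using $\phi'\le\lambda(\phi+1)/2$ and rearranging, we get $\mathbb E[\phi(\rho)\mathbf 1_{\mathcal A}]\le1$.

Apply Markov's inequality for each of the $O(L)$ values $y=2^j/\sigma\le1/t_0$, $j\ge0$. With probability at least $1-\eta/2$, for all these values,

$$G\ge y\quad\Longrightarrow\quad\rho\le t_0+CL/\lambda\le CL^2/y .$$

If $0<G\le1/t_0$, then $G\ge1/\sigma$, and one of these values satisfies $y\le G<2y$. □

### A.4 Proof of Theorem 1

Correctness follows from Lemma 3. Average the box that attains $\mathbf B_\sigma$ with the constant box $\min\{\rho,\sigma\}$. Using the first for arms with $\Delta_e>\sigma$ and the second for the others, we get

$$\Lambda\le2\mathbf B_\sigma+2G/\rho .$$

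Combine this with Lemma 4, and with Lemmas 5 and 6 at failure probability $\eta/3$ each. We obtain

$$\Gamma\le CL^5(\mathbf B_\sigma+L^2\mathbf P). \tag{6}$$

By Lemma 9, $\Delta_{\min}\ge\sigma\eta/(18n)$ except with probability $\eta/3$. Then $J=O(\ln(2n/(\sigma\eta)))$. Since $\mathbf B_\sigma\ge n/\sigma^2\ge n$, Lemma 3 gives the theorem. □

### A.5 Proof of Theorem 2

For a nonempty family $\mathcal S$, let $W(\mathcal S)=\mathbb E\max_{M\in\mathcal S}g(M)$. Put $W=W(\mathcal M)$, and note that $1/\sqrt{2\pi}\le W\le n$.

**Lemma 7.** *If $\boldsymbol w\sim\mathcal N(0,I)$, then $\Pr[\rho>t]\le\exp(-2tW)$ for all $t>0$.*

*Proof.* The translation $\boldsymbol z\mapsto\boldsymbol z+t\mathbf 1$ maps each cone onto its subset $\{\rho>t\}$. Therefore

$$\Pr[\rho>t]=\mathbb E\exp(-tX-t^2n/2),\qquad X=\sum_ez_e=\max_M\langle2\boldsymbol\chi_M-\mathbf 1,\boldsymbol w\rangle .$$

The function $X$ is $\sqrt n$-Lipschitz and has mean $2W$. Apply Lemma 8(b). □

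*Proof of Theorem 2.* Lemmas 9 and 10 bound $J$ as before. By Lemma 3, it suffices to bound $\Gamma/\mathbf{Low}$. This ratio is scale invariant, so we take $s=1$. We allow a total failure probability $O(\eta)$ and rescale $\eta$ at the end. By Lemma 7, we may assume that

$$W\le L\sqrt{\mathbf P}. \tag{7}$$

*The bound $n/\ln|\mathcal M|$.* Lemma 10, Eq. (6) and Eq. (2) give $\Gamma=\tilde O(\mathbf P+n\sqrt{\mathbf P}+n)$. By Eq. (7) and $1/\sqrt{2\pi}\le W\le n$, each of the three terms is $\tilde O(n\mathbf P/W)$. Lemma 11 gives $1/W=\tilde O(1/\ln|\mathcal M|)$, and $\mathbf P\le\mathbf{Low}$.

*The bound $n^{1/3}/\eta$.* Let $f(\boldsymbol w)=\max_Mw(M)$, and define

$$\alpha=n^{1/3}/W,\qquad \beta=\mathbb E_{\boldsymbol g}f(\boldsymbol w+\alpha\boldsymbol g)-f(\boldsymbol w)>0 .$$

Since $f$ is homogeneous, $\mathbb E[\beta]=(\sqrt{1+\alpha^2}-1)W\le\alpha^2W/2$. By Markov's inequality, we may assume that $\beta/\alpha\le n^{1/3}/\eta$.

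Let $\mathcal S=\{M:\mathrm{gap}(M)\le\beta\}$. Then

$$f(\boldsymbol w+\alpha\boldsymbol g)\ge f(\boldsymbol w)-\beta+\alpha\max_{M\in\mathcal S}g(M),$$

so $W(\mathcal S)\le2\beta/\alpha$. By Lemma 11, $D:=2\ln(2|\mathcal S|)=\tilde O(n^{1/3}/\eta)$.

Let $Z(\boldsymbol g)=f(\boldsymbol w+\alpha\boldsymbol g)-f(\boldsymbol w)-\alpha g(M_*)$. It is nonnegative and has mean $\beta$. Every rival satisfies

$$\alpha|g(M)-g(M_*)|\le\mathrm{gap}(M)+Z(\boldsymbol g)+Z(-\boldsymbol g).$$

The rivals outside $\mathcal S$ therefore contribute at most $3$ to $\mathbb E\|\alpha\boldsymbol g\|_*$.

Let $\boldsymbol\tau$ attain Eq. (1), and put $r_e=\min\{\alpha,(D\tau_e)^{-1/2}\}$. By Lemma 8(a), the rivals outside $\mathcal S$ contribute at most $3$ to $\mathbb E\|\boldsymbol r\circ\boldsymbol g\|_*$. By Lemma 8(c), those in $\mathcal S$ contribute at most $1$. Hence

$$\Gamma\le16(n/\alpha^2+D\,\mathbf{Low})=16(n^{1/3}W^2+D\,\mathbf{Low}).$$

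Eq. (7) and $\mathbf P\le\mathbf{Low}$ finish the proof. □

## B Proof of Lower Bounds

### B.1 Proof of Theorem 3

**Construction.** Let $\ell$ be a large even integer. Take a linear code $\mathcal C\subseteq\{0,1\}^\ell$ of dimension at most $\ell/1000$, such that any $\lfloor c_0\ell\rfloor$ coordinates of a uniform codeword are independent fair bits. Such a code exists for a small constant $c_0>0$. Indeed, by a union bound, a random generator matrix with $\lfloor\ell/1000\rfloor$ rows has, with positive probability, no dependent set of at most $c_0\ell$ columns.

The arms form $\ell^2$ blocks of size $\ell$ and one further set $Q$ of size $\ell/2$. Thus $n=\ell^3+\ell/2$. A feasible set is either any subset of $Q$ or the support of a codeword within a single block.

**The value of Low.** With probability $1-o(1)$, the best subset of $Q$ has value

$$(1+o(1))\frac{s\ell}{2\sqrt{2\pi}}\in[0.19s\ell,\ 0.21s\ell].$$

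By a union bound, with probability $1-o(1)$ every codeword in every block has value at most $0.05s\ell$. On these events $M_*\subseteq Q$.

Put $\tau_e=150/(s^2\ell)$ on the blocks and $\tau_e=150/(s^2\ell)+w_e^{-2}$ on $Q$. A rival inside $Q$, with $F=M\triangle M_*$, satisfies

$$\sum_{e\in F}1/\tau_e\le\sum_{e\in F}w_e^2\le\mathrm{gap}(M)^2 .$$

A rival in a block has $|F|\le3\ell/2$, so $\sum_{e\in F}1/\tau_e\le(s\ell/10)^2\le\mathrm{gap}(M)^2$. Thus $\boldsymbol\tau$ is feasible in Eq. (1).

With probability at least $0.98$, all $e\in Q$ have $|w_e|>s/(20\ell)$. Moreover, $\mathbb E[w_e^{-2};\,|w_e|>s/(20\ell)]=O(\ell/s^2)$. By Markov's inequality, $\mathbf{Low}\le C\ell^2/s^2$ with probability at least $0.9$.

**A simulation.** Let $c_1=c_0/200$ and $t_0=\lfloor c_1^2/s^2\rfloor$. Given $|w_e|$, the first $t_0$ samples of arm $e$ have one of two laws, according to the sign of $w_e$. Their total variation distance is some $\theta_e\le|w_e|\sqrt{t_0}$, so $\mathbb E[\theta_e]\le c_1$.

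We can therefore generate these samples by tossing a coin of bias $\theta_e$ and reading the sign only on heads. Call $e$ *exposed* if its coin shows heads or it is pulled more than $t_0$ times. Given all magnitudes, a run can be simulated by reading only the signs of exposed arms.

**A planted alternative.** Fix a block. Define an alternative law by making its set of positive arms the support of a uniform codeword, leaving everything else unchanged. By pairwise independence and Chebyshev's inequality, this codeword has value at least $0.39s\ell$ with probability $1-o(1)$. The optimum is then not a subset of $Q$.

Let $\mathcal E$ be the event that the algorithm returns a subset of $Q$ with at most $c_0\ell$ arms of the block exposed. A procedure that adaptively reads at most $c_0\ell$ signs of the block sees the same distribution under both laws. So $\mathcal E$ has the same probability under both. Under the alternative, this probability is at most $\delta+o(1)$.

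Under the original law, the algorithm returns a subset of $Q$ with probability at least $1-\delta-o(1)$. Hence more than $c_0\ell$ arms of the block are exposed with probability at least $1-2\delta-o(1)$. The coins expose more than $c_0\ell/2$ of them with probability at most $1/100$. So with probability at least $7/8$, the block receives at least $(c_0\ell/2)\,c_1^2/s^2$ pulls.

By Markov's inequality, with probability at least $3/4$ this holds for at least half of the blocks. Then $T\ge cn/s^2$. Both conclusions of the theorem hold together with probability at least $3/4-0.1>1/2$. □

### B.2 Proof of Theorem 4

**Construction.** Split the arms into $d$ blocks of size $k$. Greedily choose a code $\mathcal C\subseteq\{0,1\}^d$ with minimum distance at least $d/4$, starting from the two constant words. Hoeffding's bound on the volume of a Hamming ball gives $|\mathcal C|\ge\exp(d/8)$. For $x\in\mathcal C$, the feasible set $M_x$ is the union of the blocks $j$ with $x_j=1$.

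Draw the following independently:

- a uniform codeword $x$;
- independent Laplace variables $Z_1,\ldots,Z_d$ of scale $2\sigma$;
- a vector $\boldsymbol u$ with density proportional to $\exp(-\|\boldsymbol u\|_1/(4\sigma))$ on the subspace where every block sums to zero.

For $e$ in block $j$, put

$$w_e=\frac{81\sigma(2x_j-1)+Z_j}{k}+u_e .$$

Given $x$, changing one coordinate of $\boldsymbol w$ by $t$ changes one $Z_j$ by $t$ and changes $\boldsymbol u$ by at most $2|t|$ in $\ell_1$. The law of $\boldsymbol w$ given $x$ is therefore $\sigma$-smooth, and so is the mixture over $x$.

**The instance.** By Markov's inequality, the event $\mathcal E=\{\sum_j|Z_j|\le20\sigma d\}$ has probability at least $0.9$. On $\mathcal E$, a codeword at distance $D\ge d/4$ from $x$ has gap at least $81\sigma D-20\sigma d\ge\sigma D$.

Hence $M_*=M_x$. The vector $b_e=\sigma/k$ is a box, and $\tau_e=4k/(\sigma^2d)$ is feasible in Eq. (1). So on $\mathcal E$,

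$$\mathbf B_\sigma\le dk^2/\sigma^2,\qquad \mathbf{Low}\le4k^2/\sigma^2 .$$

**The information bound.** Condition on $Z_1,\ldots,Z_d$ and $\boldsymbol u$. Every mean differs by $81\sigma/k$ from a reference value that does not depend on $x$. By the chain rule for relative entropy, $t$ adaptive pulls carry at most $t(81\sigma/k)^2/2$ nats of information about $x$.

Take $t=\lfloor dk^2/(50\cdot81^2\sigma^2)\rfloor$. By Fano's inequality, the algorithm returns $M_x$ within $t$ pulls with probability at most

$$\frac{d/100+\ln2}{d/8}<0.26 .$$

Thus $\mathcal E$ holds and $T>t$ with probability at least $0.9-\delta-0.26>1/2$. □

## C Proof of Extension Results

In both proofs we rescale $\eta$ by a constant when combining events.

### C.1 Width as an Additive Term (Theorem 5)

Let $\ell=\mathrm{width}(\mathcal M)$. Apply the exchange property repeatedly to a rival and $M_*$. This partitions every $F\in\mathcal F$ into members of $\mathcal F$ of size at most $\ell$. Box constraints are additive, so it suffices to check them when $|F|\le\ell$.

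Put $b_e=\sigma/(2\ell)$ if $\Delta_e>\sigma$, and $b_e=\rho/2$ otherwise. If $F$ contains an arm of the first kind, then $z(F)>\sigma$. Arms of the first kind therefore contribute at most $z(F)/2$. Arms of the second kind contribute at most $\rho|F|/2\le z(F)/2$.

Hence $\boldsymbol b$ is a box, and

$$\mathbf B_\sigma\le2n\ell/\sigma^2+2G/\rho .$$

Apply Lemma 6 and Theorem 1. □

### C.2 Paths and Matchings (Theorem 6)

After removing redundant rows, we may assume that $m\le n$. Each $\boldsymbol\chi_M$ is a vertex of the polytope, so $|M|\le m$.

**The closest rival.** Let $t\le\sigma/(4m)$. If $\rho\le t$, then for some $j\ge0$ with $2^j\le4m$, more than $2^{j-1}$ arms have $\Delta_e\le2^jt$. By Lemma 9, the expected number of such arms is at most $6\cdot2^jtm/\sigma$. Markov's inequality and a union bound over $j$ give

$$\Pr[\rho\le t]\le Cmt\ln(2m)/\sigma .$$

Thus $1/\rho=\tilde O(m/(\sigma\eta))$ with probability at least $1-\eta$.

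**A box from duality.** Among the optimal solutions of the dual program $\min\{\langle\boldsymbol v,\boldsymbol y\rangle:A^T\boldsymbol y\ge\boldsymbol w\}$, let $\boldsymbol y$ have the least Euclidean norm. Let $\boldsymbol\lambda=A^T\boldsymbol y-\boldsymbol w\ge0$ be its slack vector. By complementary slackness, $\boldsymbol\lambda$ vanishes on $M_*$ and $\mathrm{gap}(M)=\lambda(M\triangle M_*)$.

Put $b_e=\sigma/2$ if $\lambda_e>\sigma$, and $b_e=\min\{\rho,\sigma\}/2$ otherwise. Each kind of arm uses at most half of every gap, so $\boldsymbol b$ is a box. With $N=|\{e:\lambda_e\le\sigma\}|$, we get

$$\mathbf B_\sigma\le2n/\sigma^2+2N/(\sigma\rho).$$

**Few slacks are small.** Almost surely at most $m$ slacks vanish, since $m+1$ tight constraints impose a linear relation on $\boldsymbol w$.

Fix all means except $w_e$, and suppose that $\lambda_e>0$ for some value of $w_e$. By convexity, the corresponding $\boldsymbol y$ is also the least-norm optimum of the dual with constraint $e$ deleted. That optimum does not depend on $w_e$. It follows that $\lambda_e=\max\{0,\theta-w_e\}$ for a threshold $\theta$ determined by the other means. If there is no such value of $w_e$, then $\lambda_e\equiv0$.

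In both cases, Lemma 9 gives $\Pr[0<\lambda_e\le\sigma]\le6\Pr[\lambda_e=0]$. Hence $\mathbb E[N]\le7m$, and $N\le7m/\eta$ with probability at least $1-\eta$. Substitute the bounds on $N$ and $\rho$ into Theorem 1. □

## D Technical Lemmas

**Lemma 8** (Standard Gaussian facts; see [12])**.** *Let $\|\cdot\|$ be a seminorm.*

*(a) If $\boldsymbol X$ has independent symmetric coordinates and $0\le\boldsymbol r\le\boldsymbol r'$, then $\mathbb E\|\boldsymbol r\circ\boldsymbol X\|\le\mathbb E\|\boldsymbol r'\circ\boldsymbol X\|$.*

*(b) If $f$ is $\lambda$-Lipschitz, then $\mathbb E\exp(t(f(\boldsymbol g)-\mathbb Ef(\boldsymbol g)))\le\exp(t^2\lambda^2/2)$ for all real $t$. The map $\boldsymbol g\mapsto\|\boldsymbol r\circ\boldsymbol g\|$ has $\lambda\le\sqrt{\pi/2}\,\mathbb E\|\boldsymbol r\circ\boldsymbol g\|$. It therefore exceeds $1+\sqrt{\pi\ln(1/\delta)}$ times its mean with probability at most $\delta$.*

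*(c) The largest absolute value among $N$ centered Gaussians of variance at most one has mean at most $\sqrt{2\ln(2N)}$.*

**Lemma 9** (Isolation)**.** *Let $\boldsymbol w$ have a $\sigma$-smooth distribution, let $0<u\le\sigma$, and let $\theta$ depend only on the means other than $w_e$. Then*

$$\Pr[|w_e-\theta|\le u]\le(6u/\sigma)\Pr[w_e>\theta].$$

*In particular, $\Pr[\Delta_e\le u]\le(6u/\sigma)\Pr[e\in M_*]$.*

*Proof.* Let $p$ be the conditional density of $w_e$ given the other means. By smoothness, the conditional probability on the left is at most $6u\,p(\theta)$, and the one on the right is at least $\sigma p(\theta)$.

For the last claim, take $\theta=\max_{M\not\ni e}w(M)-\max_{M\ni e}w(M\setminus\{e\})$. Then $\Delta_e=|w_e-\theta|$, and $e\in M_*$ exactly when $w_e>\theta$. □

**Lemma 10** (Gaussian perturbations)**.** *The density of $\mathcal N(\boldsymbol w_0,s^2I)$ is at most twice a $\sigma$-smooth density, where $\sigma=s/\sqrt{2\ln2n}$.*

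*Proof.* By translation and scaling, take $\boldsymbol w_0=0$ and $s=1$. Let $\lambda=\sqrt{2\ln2n}$. Put $\psi(x)=x^2/2$ for $|x|\le\lambda$, and $\psi(x)=\lambda|x|-\lambda^2/2$ otherwise.

Then $\psi$ is $\lambda$-Lipschitz, $\psi(x)\le x^2/2$, and $\int\exp(-\psi)\le\sqrt{2\pi}\,(1+\frac1{2n})$. Use the product density proportional to $\exp(-\sum_e\psi(w_e))$, and note that $(1+\frac1{2n})^n\le2$. □

**Lemma 11** (Cardinality and Gaussian width)**.** *Every nonempty $\mathcal S\subseteq2^{[n]}$ satisfies $\ln|\mathcal S|\le\sqrt{2\pi}\,W(\mathcal S)\ln(n+1)$.*

*Proof.* By the Sauer–Shelah lemma, $\mathcal S$ shatters a set $Q$ with $|\mathcal S|\le(n+1)^{|Q|}$. Looking only at the coordinates in $Q$, choose $M\in\mathcal S$ with $M\cap Q=\{e\in Q:g_e>0\}$. Then $W(\mathcal S)\ge\mathbb E[g(M)]=|Q|/\sqrt{2\pi}$. □
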